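# Dropout Greedy: Interactive Submodular Bandits with Self-Bounding Payoffs and Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In an interactive submodular bandit, users arrive repeatedly, receive one item per visit, and report its noisy marginal gain. Known guarantees against each user's own optimum rely on a learnable model of how payoffs depend on sets, such as a kernel. We show that no such model is needed if the population is suitably regular. Suppose that contexts are i.i.d., that each consists of $d$ independent features with $q$ values, and that the order of visits is arbitrary but fixed in advance. Each payoff may be any monotone submodular function on $n$ items with marginal gains at most one. We require only that payoffs be self-bounding in the context, as they are when returns also diminish in the user's interests. Our algorithm, DROP-GREEDY, hides a random fraction of the features in every round. With at most $k$ visits per user and bounded noise, its expected $(1-1/e)$-regret after $T$ rounds is at most $2\varepsilon T+nk^2(dq)^{O(\varepsilon^{-1}\log(n/\varepsilon))}$. To our knowledge, earlier methods need exponentially many users in $d$ or in $k$. We prove that the exponent is optimal for statistical-query learners up to a factor $\log(1/\varepsilon)$, and that no algorithm has regret $\mathrm{poly}(n,d)\,T^{1-c}$. A quasi-polynomial regret bound also holds for known, spectrally independent populations and fractionally subadditive payoffs.

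## 1 Introduction

A recommender system meets each user only a few times, so it must transfer what it learns from one user to the next. Chen, Krause and Karbasi [1] formalized this task as the *interactive submodular bandit*. They obtained sublinear regret by assuming that the marginal gain, as a function of the item, the context and the previously selected set, has small norm in a reproducing kernel Hilbert space (RKHS).

The dependence on the set is the demanding part of that assumption. No kernel gives small norm to all submodular functions (Section 2), and these functions cannot even be learned approximately from polynomially many examples [9]. For a single payoff this does not matter, since the greedy algorithm only needs marginal gains along one chain of sets. With personalization, every new user may follow a chain that nobody has followed before.

We ask whether an algorithm can still give users $1-1/e$ of their own optima, on average, when their payoffs cannot be learned. The question arises in several natural models:

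- **Unknown topics.** The payoff is $\sum_l\phi_lF_l(S)$. The user's topic weights $\phi_l\ge0$ are observed, and each $F_l$ is an unknown monotone submodular function.
- **Diminishing returns in interests.** A user is a set $U$ of interests, and the payoff $f(U,S)$ is monotone submodular in each argument separately. An example is the best matching of interests to items under unknown weights.
- **Interacting features.** The payoff is a sum of unknown nonnegative terms, each depending on a few features and arbitrarily on $S$.

For independent features, the answer is yes in all three models, up to an arbitrarily small loss and after a quasi-polynomial number of users. The algorithm produces the smoothness that it needs. Given a freshly masked context, the expected marginal gain of an item is close to a low-degree polynomial, however irregular the payoff is. The selected set merely adds noise to this regression. Submodularity then turns these item-by-item predictions into a guarantee for the whole set.

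## 2 Problem Formulation

Let $\Omega$ be a set of $n$ items, and let $\Phi=\Phi_1\times\dots\times\Phi_d$ be the set of contexts, with $|\Phi_l|\le q$ and $q\ge2$. Each $\phi\in\Phi$ has an unknown monotone submodular payoff $f_\phi$, with $f_\phi(\varnothing)=0$ and $f_\phi(\{x\})\le1$. Write $\Delta(x|S,\phi)=f_\phi(S\cup\{x\})-f_\phi(S)$, which is zero for $x\in S$.

There are $m$ users and $T$ rounds. One user visits in each round, according to a schedule that is fixed in advance and unknown to the algorithm. User $j$ makes $T_j$ visits, where $1\le T_j\le k\le n$. At her first visit she reveals a context $\phi^{j}$, drawn from a distribution $\mu$ independently of the past.

At each visit the algorithm adds a new item $x$ to her set $S_j$ and observes $y=\Delta(x|S_j,\phi^j)+\zeta$. The noise satisfies $|\zeta|\le\sigma$ and has mean zero given the past and the current choice. As in [1], the regret is

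$$\mathcal R_T=(1-1/e)\sum_{j=1}^m\max_{|S|\le T_j}f_{\phi^j}(S)-\sum_{j=1}^m f_{\phi^j}(S_j),$$

where $S_j$ is the final set. We write $\mathrm{OPT}_\kappa=\mathbb E_{\phi\sim\mu}\max_{|S|\le\kappa}f_\phi(S)$ and $\mathrm{OPT}=\sum_j\mathrm{OPT}_{T_j}\le T$.

Unlike [1], we take the contexts to be random. In return, we replace the RKHS assumption by a condition that concerns one set at a time. Let $\phi^{l\leftarrow v}$ denote $\phi$ with its $l$-th feature changed to $v$. For $a\ge1$, the payoffs are *$a$-self-bounding* [10, 11] if, for all $S$ and $\phi$,

$$\sum_{l=1}^d\Big(f_\phi(S)-\min_{v\in\Phi_l}f_{\phi^{l\leftarrow v}}(S)\Big)\le a\,f_\phi(S).\tag{1}$$

They are *fractionally subadditive* (in the context) if

$$f_\phi(S)=\max_c\sum_{l=1}^d\omega_{c,l}(\phi_l,S)\tag{2}$$

for some nonnegative functions $\omega_{c,l}$. Condition (2) implies (1) with $a=1$, because changing feature $l$ loses at most the $l$-th term of the maximizing sum. The first two models of Section 1 satisfy (2), the second because monotone submodular functions are maxima of additive ones. The third satisfies (1) if each term involves at most $a$ features.

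No kernel covers this class with small norm. Consider

$$f(S)=\sum_{i\le|S|}\Big(1-\frac i{n+1}\Big)+\frac{b_S}{4n+4},$$

where $b_S\in\{0,1\}$ is arbitrary for $|S|=k$ and zero otherwise. These functions are monotone submodular and do not depend on $\phi$. Their marginal gains shatter $\binom nk$ points with margin $1/(8n+8)$. For any kernel with diagonal at most one, the standard Rademacher bound shows that one of them has norm at least $\binom nk^{1/2}/(8n+8)$.

## 3 Main Results

A *masking rule* draws a set $K\subseteq[d]$ independently of everything else and returns $z=(K,\phi_K)$. Algorithm 1 takes a masking rule and a feature map $\mathbf p(z)$. It learns one predictor for each item and each *position* $i$, meaning a user's $i$-th visit. We write $\mathrm{clip}$ for projection onto $[0,1]$.

---

**Algorithm 1** DROP-GREEDY

**Input:** masking rule, feature map $\mathbf p$, accuracy $\tau$, norm bound $\Lambda$.

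Set $\alpha=\tau^2/(2+\sigma)^2$, $L=\lceil\Lambda(2+\sigma)^2/\tau^4\rceil$, and all $\theta_{i,x}=0$. In each round, let user $j$ be on her $i$-th visit.

1. If $j$ is marked *spent*, play any new item and end the round.
2. Draw a fresh mask $z$ of $\phi^j$.
3. If some item has fewer than $L$ updates at position $i$, let $x$ be the first such item and mark $j$ spent. Otherwise, draw $x$ uniformly from the $i$ items with the largest scores $\hat g_{i,x}(z)$.
4. If $x\notin S_j$, play $x$ and observe $y$. Otherwise, play the first new item and set $y=0$.
5. If $j$ was marked in this round, draw $\hat y\in\{\pm(1+\sigma)\}$ with mean $y$, and update
$$\theta_{i,x}\leftarrow\theta_{i,x}+\alpha\big(\hat y-\mathrm{clip}\langle\theta_{i,x},\mathbf p(z)\rangle\big)\mathbf p(z).$$

The score $\hat g_{i,x}$ is the average of $\mathrm{clip}\langle\theta,\mathbf p(\cdot)\rangle$ over the $L$ values that $\theta_{i,x}$ had just before its updates.

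---

For independent features, we keep each feature with probability $\rho$. The coordinates of $\mathbf p$ are the indicators $1\{J\subseteq K,\ \phi_J=v\}$ for all $|J|\le D$ and all values $v$, divided by the square root of the number of such sets $J$.

**Theorem 1.** *Let $\mu$ be an unknown product distribution, and let the payoffs be $a$-self-bounding. For $\varepsilon\in(0,1/2]$ and $\tau\in(0,1/e]$, set*

$$\rho=e^{-\varepsilon/a},\qquad D=\lceil(2a/\varepsilon)\ln(1/\tau)\rceil,\qquad\Lambda=(4q(d+1)^2)^D.$$

*Then DROP-GREEDY satisfies*

$$\mathbb E\,\mathcal R_T\le\varepsilon\,\mathrm{OPT}+7\tau\sqrt{nmT}+nk^2L,\tag{3}$$

*and uses $n(2+\sigma)^2(dq)^{O(D)}$ operations per round. In particular, given a lower bound $\bar k\ge1$ on $T/m$, the choice $\tau=\varepsilon\sqrt{\bar k/n}/7$ yields*

$$\mathbb E\,\mathcal R_T\le2\varepsilon T+nk^2(2+\sigma)^2\,(dq)^{O\left(\frac a\varepsilon\log\frac n{\varepsilon\bar k}\right)}.$$

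One may always take $\bar k=1$. For fixed $a$ and $\varepsilon$, the second term is quasi-polynomial, and it is polynomial when $n/\bar k$ is bounded. The algorithm needs neither the schedule nor the individual session lengths.

All proofs are in the Appendix. They rest on a reduction that assumes nothing about how the payoffs depend on the context. Call a feature map *$(\tau,\Lambda)$-adequate* if $\mathbb E\|\mathbf p(z)\|^2\le1$ and, for every function $G:\Phi\to[0,1]$, there is a vector $\theta$ with

$$\|\theta\|^2\le\Lambda,\qquad\mathbb E\big(\mathbb E[G(\phi)|z]-\langle\theta,\mathbf p(z)\rangle\big)^2\le\tau^2.$$

This is a property of the population and the masking rule alone. Let

$$V_\kappa=\mathbb E\max_{|S|=\kappa}\mathbb E[f_\phi(S)|z]$$

be the value of the best policy that knows the payoffs but sees only a masked context.

**Proposition 1.** *For any $\mu$, any masking rule and any $(\tau,\Lambda)$-adequate feature map,*

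$$\mathbb E\sum_j f_{\phi^j}(S_j)\ge(1-1/e)\sum_jV_{T_j}-7\tau\sqrt{nmT}-nk^2L.$$

Theorem 1 follows by showing that masking costs little value and makes low-degree polynomials adequate. The same reduction also handles some correlations.

**Weakly dependent features.** A distribution is *$\eta$-spectrally independent* [18] if, after conditioning on the values of any set of features,

$$\mathrm{Var}\Big(\sum_l\chi_l(\phi_l)\Big)\le(1+\eta)\sum_l\mathrm{Var}\big(\chi_l(\phi_l)\big)$$

for all functions $\chi_l$. Examples with constant $\eta$ include uniformly random interest sets of a fixed size and hard-core models bounded away from the uniqueness threshold [18].

**Theorem 2.** *Let $\mu$ be known and $\eta$-spectrally independent, and let the payoffs be fractionally subadditive. Let $\varepsilon\in(0,1/2]$ and $\tau\in(0,1/e]$, and mask a uniformly random set of $\lfloor\varepsilon d\rfloor$ features. There is a feature map, determined by $\mu$, for which (3) holds with*

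$$\Lambda=(dq)^{2D},\qquad D=\lceil(8/\varepsilon)(2/\varepsilon)^{2\eta}\ln(1/\tau)\rceil.$$

We make no claim about the time needed to compute this feature map.

**Strongly dependent features.** Some restriction on $\mu$ is necessary. Let $\mu$ be uniform on a code $\mathcal C\subseteq\{0,1\}^d$ of size $2^{\Omega(d)}$ whose words pairwise agree in at most $0.55d$ places. Assign an independent uniform item $x(c)$ to each word. For nonempty $S$, let $f_\phi(S)$ be the larger of $0.55$ and the greatest fraction of places in which $\phi$ agrees with a word $c$ having $x(c)\in S$.

These payoffs are monotone submodular and satisfy (2). On $\mathcal C$, the value is $1$ if $x(\phi)\in S$ and $0.55$ otherwise, so other contexts reveal nothing about $x(\phi)$. With $k=1$, $n\ge100$ and $m\le|\mathcal C|/100$, every algorithm has expected regret at least $0.07\,T$.

## 4 Lower Bounds

Theorem 1 has a term linear in $T$ and a large exponent. We show that the first is unavoidable, and that the second is nearly optimal for statistical-query learners.

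A *strategy* is a possibly randomized rule for serving one user, based on her context and her own feedback. A *statistical-query learner* [20] repeatedly submits a strategy together with a $[0,1]$-valued statistic of the resulting session, which may depend on the strategy's coins. It receives the mean of the statistic up to a given tolerance. Finally, it outputs a strategy.

Algorithm 1 uses feedback only through gradient steps. Replacing each gradient by an estimate of its mean gives a learner of this kind, whose number of queries and inverse tolerance are polynomial in $n$, $k$ and $L$.

**Theorem 3.** *Let $\varepsilon=1/(8r)$ for an integer $r\ge128$. Let $w$ be a multiple of $r$ that is large enough in terms of $\varepsilon$, and let $(16w)^2\le d\le2^{w^2}$. There are $n$ and $k$, with $\log n$ and $\log(n/k)$ both $\Theta(w\varepsilon\log(1/\varepsilon))$, for which the following hold. The contexts are uniform on $\{0,1\}^d$, there is no noise, and every session has length $k$.*

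*(a) If $m\le2^{w/2}$, every algorithm has $\mathbb E\,\mathcal R_T\ge\varepsilon T$ for some $1$-self-bounding payoffs.*

*(b) Consider any statistical-query learner making at most $d^{w/32}$ queries of tolerance $d^{-w/32}$. For some $1$-self-bounding payoffs and some valid answers, with probability at least $1/2$ its output has expected payoff at most $(1-1/e)\mathrm{OPT}_k-\varepsilon k$.*

By part (a), $n^{\Omega(1/(\varepsilon\log(1/\varepsilon)))}$ users are necessary. Taking $d=(16w)^2$ and a small constant $\varepsilon$ rules out every regret bound of the form $(nd)^CT^{1-c}$ with constants $C,c>0$. Part (b) gives the exponent

$$\Omega\Big(\frac{\log(n/k)}{\varepsilon\log(1/\varepsilon)}\Big),$$

while the exponent of Theorem 1 on these instances is $O(\varepsilon^{-1}\log(n/k))$.

**Discussion.** For unrestricted algorithms, a gap remains between part (a) and Theorem 1. We do not know whether $(ndq)^{\mathrm{poly}(a/\varepsilon)}$ users suffice with unlimited computation. Our results complement those of [1], which allow arbitrary contexts and give a better dependence on $T$ when a suitable kernel exists. We report no experiments.

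## 5 Related Work

Yue and Guestrin [4] assumed that the payoff is an unknown combination of known submodular functions. Chen et al. [1] generalized this to an RKHS, and Foster and Rakhlin [5] to any class with an online regression oracle. These guarantees scale with the complexity of the payoff class, which is exponential in our setting. Yuan and Tang [22] studied an offline form of personalization with a small menu of sets.

Radlinski et al. [6] and Streeter and Golovin [7] used one learner per position to compete with a fixed set. Applying their methods to each context separately costs $q^d$, while treating each set as an arm costs $\binom nk$. Ross et al. [8] learned contextual policies and competed with the best list of policies from a given class. Theorem 1 instead competes with each user's own optimum. Our analysis shares with these works the greedy recurrence of Nemhauser et al. [2]. Sampling among the top items comes from Buchbinder et al. [17].

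The closest technical work is by Feldman, Kothari and Vondrák [11], who built on Cheraghchi et al. [12]. They proved that self-bounding functions on the uniform cube are pointwise noise stable, and used noise smoothing to learn one such function with degree $O((a/\varepsilon)\log(1/\varepsilon))$. Our inequality (6) is the product-space version of their stability lemma. Their algorithm does not apply directly here, because there are exponentially many functions $\phi\mapsto f_\phi(S)$, and marginal gains need not be self-bounding. We use self-bounding only for the benchmark, and obtain smooth regression targets from the algorithm's own masking.

Low-degree learning is due to Linial et al. [13], dropout to Srivastava et al. [15], and the clipped update follows Kakade et al. [16]. The eigenvalue comparison behind Theorem 2 is that of Alev and Lau [19]. Theorem 3 combines a hidden set in the style of Nemhauser and Wolsey [3] with the orthogonality argument of Blum et al. [21]. Juntas were used to prove hardness for self-bounding functions in [11].

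## References

[1] L. Chen, A. Krause, A. Karbasi. Interactive submodular bandit. NeurIPS, 2017.

[2] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming, 1978.

[3] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Mathematics of Operations Research, 1978.

[4] Y. Yue, C. Guestrin. Linear submodular bandits and their application to diversified retrieval. NeurIPS, 2011.

[5] D. Foster, A. Rakhlin. On submodular contextual bandits. arXiv:2112.02165.

[6] F. Radlinski, R. Kleinberg, T. Joachims. Learning diverse rankings with multi-armed bandits. ICML, 2008.

[7] M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NeurIPS, 2008.

[8] S. Ross, J. Zhou, Y. Yue, D. Dey, J. A. Bagnell. Learning policies for contextual submodular prediction. ICML, 2013.

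[9] M.-F. Balcan, N. Harvey. Learning submodular functions. STOC, 2011.

[10] S. Boucheron, G. Lugosi, P. Massart. A sharp concentration inequality with applications. Random Structures & Algorithms, 2000.

[11] V. Feldman, P. Kothari, J. Vondrák. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. arXiv:1404.4702.

[12] M. Cheraghchi, A. Klivans, P. Kothari, H. Lee. Submodular functions are noise stable. SODA, 2012.

[13] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. JACM, 1993.

[14] R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.

[15] N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. JMLR, 2014.

[16] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

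[17] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. SODA, 2014.

[18] N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS, 2020.

[19] V. L. Alev, L. C. Lau. Improved analysis of higher order random walks and applications. STOC, 2020.

[20] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[21] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[22] J. Yuan, S. Tang. The power of second chance: personalized submodular maximization with two candidates. arXiv:2409.03545.

## Appendix

### Proof of Proposition 1

**Independence.** The algorithm uses feedback only through $\hat y$. Given the past and the proposal $x$, this variable takes two values and has mean $\Delta(x|S_j,\phi^j)$, so that mean determines its law. We may therefore generate it with a fresh uniform random variable. Give each user an independent source of randomness that supplies her context, masks, random proposals and these uniform variables.

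Let $P_i$ be the set of users marked spent at position $i$. It depends only on the schedule, and $|P_i|\le nL$. There are thus at most $nkL$ spent users. Since $V_\kappa\le k$, discarding them costs at most $nk^2L$.

Let $\mathcal F_i$ be generated by the sources of the users in $P_1\cup\dots\cup P_i$. The scores at position $i$ are $\mathcal F_i$-measurable. A user who reaches position $i$ unspent has been served with the final scores at every earlier position. Let $\phi$ be her context, $S_{i-1}$ her current set and $z$ her new mask.

Given $\mathcal F_{i-1}$, the triples $(\phi,S_{i-1},z)$ of these users are i.i.d. For a user outside $P_i$, further conditioning on $\mathcal F_i$ does not change the law of the triple. Define

$$G_x(\phi)=\mathbb E[\Delta(x|S_{i-1},\phi)\mid\phi,\mathcal F_{i-1}]\in[0,1],\qquad g_x(z)=\mathbb E[G_x(\phi)\mid z,\mathcal F_{i-1}].$$

The new mask is independent of $S_{i-1}$ given $\phi$. Hence

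$$\mathbb E[\Delta(x|S_{i-1},\phi)\mid z,\mathcal F_{i-1}]=g_x(z).\tag{4}$$

**Regression.** Fix a position that completes its training and an item $x$, and condition on $\mathcal F_{i-1}$. Let $\theta^*$ be the vector that adequacy provides for $G_x$.

At update $t$, write $g=g_x(z_t)$, $p=\langle\theta_t,\mathbf p(z_t)\rangle$, $\bar p=\mathrm{clip}(p)$ and $p^*=\langle\theta^*,\mathbf p(z_t)\rangle$. By (4) and $|\hat y-\bar p|\le2+\sigma$,

$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\mathbb E\|\theta_t-\theta^*\|^2-2\alpha\,\mathbb E[(g-\bar p)(p^*-p)]+\alpha^2(2+\sigma)^2.$$

Since $g\in[0,1]$, we have $(g-\bar p)(g-p)\ge(g-\bar p)^2$. Therefore

$$2(g-\bar p)(p^*-p)\ge(g-\bar p)^2-(p^*-g)^2.$$

Summing over the $L$ updates and applying Jensen's inequality gives

$$\mathbb E\big(\hat g_{i,x}(z)-g_x(z)\big)^2\le\frac{\Lambda}{\alpha L}+\tau^2+\alpha(2+\sigma)^2\le3\tau^2\tag{5}$$

for an independent masked context $z$. Let $E_i(z)$ be the Euclidean norm of $(\hat g_{i,x}(z)-g_x(z))_{x\in\Omega}$. Then $\mathbb E\,E_i(z)\le\tau\sqrt{3n}$.

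**Greedy step.** Fix a user who is never spent. Let $\kappa=T_j$, and let $A(z)$ be a set of size $\kappa$ attaining the maximum in $V_\kappa$. For $i\le\kappa$, monotonicity, submodularity and (4) give

$$V_\kappa-\mathbb Ef_\phi(S_{i-1})\le\mathbb E\sum_{x\in A(z)}\Delta(x|S_{i-1},\phi)=\mathbb E\sum_{x\in A(z)}g_x(z).$$

Let $B(z)$ consist of the $i$ items with the largest scores. Because $i\le\kappa$, the average score on $B(z)$ is at least the average score on $A(z)$. By Cauchy–Schwarz, replacing scores by $g_x(z)$ changes either average by at most $E_i(z)/\sqrt i$. Replacing a repeated proposal by a new item can only increase the gain. Thus

$$\mathbb Ef_\phi(S_i)-\mathbb Ef_\phi(S_{i-1})\ge\mathbb E\frac1i\sum_{x\in B(z)}g_x(z)\ge\frac{V_\kappa-\mathbb Ef_\phi(S_{i-1})}\kappa-2\tau\sqrt{\frac{3n}i}.$$

Solving this recurrence, and using $\sum_{i\le\kappa}i^{-1/2}\le2\sqrt\kappa$, we obtain

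$$\mathbb Ef_\phi(S_\kappa)\ge(1-1/e)V_\kappa-7\tau\sqrt{n\kappa}.$$

Summing over users and using $\sum_j\sqrt{T_j}\le\sqrt{mT}$ completes the proof. ∎

### Proof of Theorem 1

**Masking costs little.** Let $N_t$ be the Markov semigroup that redraws each feature from its marginal at rate one, and let $\mathcal L$ be its generator. Fix $S$ and put $\chi(\phi)=f_\phi(S)$. By (1), $\mathcal L\chi\ge-a\chi$. Hence $\frac{d}{dt}N_t\chi=N_t\mathcal L\chi\ge-aN_t\chi$, so pointwise

$$N_t\chi\ge e^{-at}\chi.\tag{6}$$

Given $z=(K,\phi_K)$, form $\phi'$ by keeping $\phi_K$ and redrawing the other features. The pair $(\phi,\phi')$ is exchangeable, its transition operator is $N_{\varepsilon/a}$, and $\phi'$ is independent of $\phi$ given $z$. Let $S^*(\phi)$ be an optimal set of size $\kappa$ for $f_\phi$. Then

$$V_\kappa\ge\mathbb Ef_\phi(S^*(\phi'))=\mathbb Ef_{\phi'}(S^*(\phi))\ge e^{-\varepsilon}\,\mathrm{OPT}_\kappa.$$

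**The feature map is adequate.** For $G:\Phi\to[0,1]$, the Efron–Stein decomposition [14, Chapter 8] is $G=\sum_JG_J$, where

$$G_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,\mathbb E[G|\phi_I].$$

The components are orthogonal, $G_J$ depends only on $\phi_J$, and $|G_J|\le2^{|J|}$. Moreover, $\mathbb E[G|z]=\sum_{J\subseteq K}G_J$. Keeping only the terms with $|J|\le D$ leaves a mean squared error of

$$\sum_{|J|>D}\rho^{|J|}\,\mathbb EG_J^2\le\rho^D\le\tau^2.$$

Let $N_0\le(d+1)^D$ be the number of sets $J$ with $|J|\le D$. At most one indicator is nonzero for each $J$, so $\|\mathbf p(z)\|\le1$. The truncated sum equals $\langle\theta,\mathbf p(z)\rangle$ for $\theta_{J,v}=\sqrt{N_0}\,G_J(v)$, and $\|\theta\|^2\le N_0^2(4q)^D\le\Lambda$.

Proposition 1 now gives (3). Since $\tau^{-4}\le e^{2D}$, we have $L\le(2+\sigma)^2(dq)^{O(D)}$. A round evaluates at most $nL$ linear functions in dimension at most $N_0q^D$, which gives the running time. Finally, the stated choice of $\tau$ makes $7\tau\sqrt{nmT}\le\varepsilon T$. ∎

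### Proof of Theorem 2

Let $s=d-\lfloor\varepsilon d\rfloor$ be the number of retained features. Given $z$, choose the set $S$ of size $\kappa$ and the index $c$ that maximize $\sum_{l\in K}\omega_{c,l}(\phi_l,S)$. This maximum is a lower bound on $f_\phi(S)$. It is also at least the same partial sum for the pair that is optimal for $\phi$. Averaging over $K$ gives

$$V_\kappa\ge(s/d)\,\mathrm{OPT}_\kappa\ge(1-\varepsilon)\mathrm{OPT}_\kappa.$$

It remains to find an adequate feature map. Let $X_d=\phi$, and obtain $X_{t-1}$ from $X_t$ by masking one more uniformly random feature. Let $\mathcal H_t=L^2(X_t)$, and let $Q_t:\mathcal H_t\to\mathcal H_{t-1}$ be conditional expectation. The map $G\mapsto\mathbb E[G|z]$ is $Q=Q_{s+1}\cdots Q_d$.

It suffices to show that $Q$ is within $\tau$, in operator norm, of an operator of rank at most $\Lambda$. Indeed, an orthonormal basis of that operator's range, divided by $\sqrt\Lambda$, is then adequate. If $d<2D$, the rank of $Q$ is at most $q^d\le\Lambda$. We therefore assume $d\ge2D$, which implies $s\ge D$ and $\varepsilon d\ge\max\{8,4\eta\}$.

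**Comparing adjacent levels.** We claim that, on $\mathcal H_t$,

$$I-Q_{t+1}Q_{t+1}^*\succeq\frac t{t+1}\Big(1-\frac\eta{d-t}\Big)(I-Q_t^*Q_t).\tag{7}$$

At $\chi\in\mathcal H_t$, the quadratic form of $I-Q_t^*Q_t$ is $\mathbb E\,\mathrm{Var}(\chi|X_{t-1})$. That of the left side is $\frac12\mathbb E(\chi(X_t)-\chi(X_t'))^2$, where $X_t$ and $X_t'$ are independent given $X_{t+1}$.

These two copies differ with probability $t/(t+1)$. In that case they extend a common $X_{t-1}$ by a uniform pair $l\ne l'$ among the $M=d-t+1$ masked features. Condition on $X_{t-1}$. Let $\chi_l(\phi_l)$ be the value of $\chi$ after feature $l$ is revealed, minus $\mathbb E[\chi|X_{t-1}]$. Since $\sum_l\chi_l$ has mean zero, spectral independence gives

$$\sum_{l\ne l'}\mathbb E\chi_l\chi_{l'}\le\eta\sum_l\mathbb E\chi_l^2.$$

Also, $\frac1M\sum_l\mathbb E\chi_l^2=\mathrm{Var}(\chi|X_{t-1})$. The average of $\frac12\mathbb E(\chi_l-\chi_{l'})^2$ over pairs is therefore at least $(1-\frac\eta{M-1})\mathrm{Var}(\chi|X_{t-1})$. This proves (7).

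**Counting singular values.** Let $N=\dim\mathcal H_D\le(dq)^D$. Let $1-\delta_t$ be the square of the $(N+1)$-th largest singular value of $Q_t$, taken to be zero if there is none. Then $\delta_{D+1}=1$. By (7) and the min-max principle,

$$\delta_{t+1}\ge\frac t{t+1}\Big(1-\frac\eta{d-t}\Big)\delta_t\qquad\text{whenever }d-t\ge\eta.$$

For $s<t\le(1-\varepsilon/2)d$, we use $1-x\ge e^{-2x}$ on $[0,1/2]$ to obtain

$$\delta_t\ge\frac{D+1}t\Big(\frac{d-t}d\Big)^{2\eta}\ge\frac Dd\Big(\frac\varepsilon2\Big)^{2\eta}.$$

There are at least $\varepsilon d/4$ such levels. At each of them, subtract an operator of rank at most $N$ from $Q_t$, leaving norm at most $e^{-\delta_t/2}$. The other factors have norm at most one. These subtractions change $Q$ by an operator of rank at most $dN\le\Lambda$, and the remaining product has norm at most

$$\exp\big(-(\varepsilon D/8)(\varepsilon/2)^{2\eta}\big)\le\tau.$$

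Proposition 1 completes the proof. ∎

### Proof of Theorem 3

Throughout, $o(1)$ refers to $w\to\infty$ with $\varepsilon$ fixed, and $\mathsf h$ is the binary entropy. Set

$$\gamma=8\varepsilon,\quad R=\gamma w,\quad\beta=\gamma/16,\quad s=\lceil2\mathsf h(\gamma)w\rceil,\quad k=\lceil(2w/\gamma)\ln d\rceil,\quad M=8k/\beta.$$

The items are $\Omega=\mathbb F_2^s\times[M]$, divided into $2^s$ groups of size $M$. Since $k=O(w^3/\gamma)$, both $\log n$ and $\log(n/k)$ have the stated order. A ball of radius $R-1$ in $\{0,1\}^w$ has size $W\le2^{\mathsf h(\gamma)w}$, so $kW2^{-s}=o(1)$. We also have $s\le0.14w$ and $d\ge2^{16}$.

**The payoffs.** An instance consists of:

- a set $J$ of $w$ features;
- a labeling $\pi:\{0,1\}^w\to\mathbb F_2^s$;
- a hidden set $H$, containing $k$ uniformly random items from each group, chosen independently across groups.

Items in group $u$ have weight

$$h_u(\phi)=\exp\Big(-\frac1w\min\{R,\mathrm{dist}(\phi_J,\pi^{-1}(u))\}\Big),$$

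where $\mathrm{dist}$ is Hamming distance. Group $\pi(\phi_J)$ has weight one. All groups have weight $e^{-\gamma}$ except at most $W$ *near* groups, whose labels occur within distance $R-1$ of $\phi_J$.

Let $b_1$ and $b_0$ be the total weights of $S\cap H$ and $S\setminus H$, each divided by $k$. Define

$$f_\phi(S)=k\big(1-c(b_1)e^{-b_0}\big),\qquad c(b)=\begin{cases}e^{-b},&b\le\beta,\\ e^{-\beta}\max\{0,1+\beta-b\},&b>\beta.\end{cases}$$

The function $c$ is nonnegative, nonincreasing, convex and $1$-Lipschitz. Hence $f_\phi$ is monotone submodular, with marginal gains at most one.

The payoff is nondecreasing in $(b_0,b_1)$, vanishes at the origin, and is concave along rays from the origin. Changing a feature in $J$ multiplies every weight by at least $e^{-1/w}$. It therefore multiplies the payoff by at least $e^{-1/w}$. Other features have no effect, so (1) holds with $a=1$.

The hidden items of group $\pi(\phi_J)$ have value at least $k(1-\beta)$. Put $v_0=1-\exp(-e^{-\gamma})$. Since $\exp(-e^{-\gamma})-e^{-1}\ge(1-e^{-\gamma})/e\ge\gamma/3$, we have

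$$(1-1/e)\mathrm{OPT}_k-kv_0\ge k(\gamma/3-\beta)\ge2\varepsilon k.\tag{8}$$

**Hiding $H$.** Let $f^0_\phi=k(1-e^{-b_0-b_1})$. It does not depend on $H$, and it agrees with $f_\phi$ on sets containing at most $\beta k$ hidden items. For a fixed set $S$ of size $k$ and $t=\lceil\beta k\rceil$,

$$\Pr\{|S\cap H|\ge t\}\le\binom kt\Big(\frac kM\Big)^t\le(e/8)^t\le e^{-\beta k}\le d^{-w/8}.\tag{9}$$

Call the feedback *baseline* if it is generated by $f^0$ with all weights equal to $e^{-\gamma}$. Under $f^0$, a session that avoids near groups receives baseline feedback and earns $kv_0$.

**Part (a).** Fix $J$, and choose all labels independently and uniformly. By averaging, we may assume that the algorithm is deterministic. Its run on $f^0$ is independent of $H$. By (9), this is also its run on $f$, except with probability $md^{-w/8}=o(1)$.

Fix a user $j$ in the run on $f^0$. The probability that another user's context is within distance $2R$ of hers on $J$ is at most $m2^{(\mathsf h(2\gamma)-1)w}=o(1)$. Otherwise, the labels in her ball of radius $R-1$ affect no other user.

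Condition on the contexts and on all labels outside this ball, and consider the run in which she receives baseline feedback. Her $k$ items in that run are independent of the labels in the ball. They avoid all near groups with probability at least $1-kW2^{-s}$, and in that case this run is the run on $f^0$. Her expected payoff is thus at most $k(v_0+o(1))$. Together with (8), this proves (a).

**Part (b).** Choose $A\in\mathbb F_2^{s\times w}$ such that $y^\top A$ has more than $w/4$ nonzero entries for every $y\ne0$. A random matrix has this property with positive probability, because $2^s2^{(\mathsf h(1/4)-1)w}<1$. Set $\pi(\phi_J)=A\phi_J$. The weights then depend on the context only through the label $v=A\phi_J$, and the near groups form a translate by $v$ of a fixed set of size at most $W$.

Choose $J$ uniformly from a maximal family $\mathcal J$ of $w$-subsets of $[d]$ with pairwise intersections of size at most $w/4$. With $t=\lfloor w/4\rfloor+1$, maximality gives

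$$|\mathcal J|\ge\frac{\binom dw}{\binom wt\binom{d-t}{w-t}}=\frac{\binom dt}{\binom wt^2}\ge(d/w)^t2^{-w}\ge d^{w/8}.$$

For a query, let $\chi(\phi,v)\in[0,1]$ be the expected statistic when the strategy sees context $\phi$ and is run on $f^0$ with label $v$. The *reference answer* is $\mathbb E\chi(\phi,v)$ for independent uniform $\phi$ and $v$. Under this same distribution,

$$\mathbb E\chi(\phi,A\phi_J)-\mathbb E\chi(\phi,v)=\sum_{y\ne0}\mathbb E\big[\chi(\phi,v)(-1)^{y^\top v+y^\top A\phi_J}\big].$$

The characters on the right are distinct for distinct pairs $(J,y)$. Indeed, different vectors $y$ give different dependence on $v$, and the support of $y^\top A$ is too large to lie in the intersection of two members of $\mathcal J$. By Cauchy–Schwarz and Parseval, the squares of these differences sum to at most $2^s$ over $J\in\mathcal J$.

For fixed $J$, replacing $f^0$ by $f$ changes the answer by at most $d^{-w/8}$ in expected absolute value over $H$, by (9). Put $\xi=d^{-w/32}$. Two applications of Markov's inequality show that the reference answer differs from the true answer by more than $\xi$ with probability at most

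$$\frac{4\cdot2^s}{\xi^2|\mathcal J|}+\frac{2d^{-w/8}}\xi\le4\cdot2^sd^{-w/16}+2d^{-3w/32}.$$

Run the learner on reference answers, so that its queries are independent of $(J,H)$. Append one query that evaluates its output strategy, using the total feedback divided by $k$ as the statistic. Since $d^{w/32}\ge2^{w/2}$ and $s\le0.14w$, a union bound shows that all reference answers are valid with probability $1-o(1)$.

When $v$ is independent of $\phi$, the items chosen under baseline feedback avoid near groups with probability at least $1-kW2^{-s}$. The reference answer to the last query is therefore at most $v_0+o(1)$. With probability $1-o(1)$, the output strategy thus has true expected payoff at most $k(v_0+o(1)+\xi)$. Inequality (8) and averaging over $(J,H)$ prove (b). ∎
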